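# Annealing the Prior: Dimension-Free Auto-Bidding for Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Paid promotion buys training data for a recommender as well as exposure. Liu et al. (2026) proposed bidding for this data so as to reduce the I-optimal prediction variance, but optimized a coverage surrogate in its place. We show that the variance itself can be optimized in real time, with guarantees that do not depend on the dimension. The governing quantity is $\rho$, the largest leverage of one impression against the prior.

We consider $T$ second-price auctions, or first-price auctions with observed win curves, and a budget much larger than $\ln T$ times the bid cap. For unknown i.i.d. traffic, our bidder's expected variance is asymptotically at most $\rho+3/2$ times that of a bidder who sees all impressions in advance. No online bidder can guarantee less than $\rho+1$. As $\rho\to0$, our ratio is $1+(1+o(1))\rho\ln(1/\rho)$, and no bidder can guarantee less than $1+(1/4-o(1))\rho\ln(1/\rho)$. For arbitrary impressions in random order, the optimal ratio is $1+\Theta(\rho\ln(2+1/\rho))$. The bidder uses no labels and never exceeds its budget. With a ridge prior it inverts no matrix.

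## 1 Introduction

On a content platform, every promoted impression ends up in the training set of the click model. A creator who pays for promotion is therefore running an experiment, and the choice of impressions affects how well the recommender later judges the content. Liu et al. (2026) turned this observation into an auto-bidding problem: spend a fixed budget in a stream of auctions so as to minimize the model's prediction variance on a target audience. In the language of experimental design, this is I-optimality.

They judged the exact criterion too costly for bid time and replaced it by a submodular score called gradient coverage. Their link between coverage and variance is one-sided, and their regret analysis treats the marginal gains as a given sequence. So it remains open how close a real-time bidder can come to the best variance in hindsight. There are three obstacles.

The first is that information is not submodular. Two impressions can be worth much more together than apart, because their nuisance components cancel. Even exact marginal gains are the wrong thing to bid (Proposition 1).

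The second is dimension. A click model may have far more parameters than a campaign has impressions. The bidder then cannot estimate the traffic distribution, and guarantees that need a budget above the dimension do not apply.

The third is scale. The optimal variance is unknown and may be tiny. An additive regret bound then says little, and one rare bad campaign can dominate the expected variance.

Our bidder maintains an explicit linear estimator, whose risk is an upper bound on the variance. It starts by using only a small fraction of the prior and releases the rest over the campaign. It paces by multiplying this risk by a penalty for overspending, which needs no estimate of the optimum.

Our contributions are as follows. The ratios are for large budgets, in the auction model of Section 2.

- **Algorithm Design:** We give a label-free bidder with a hard budget. With a ridge prior, valuing an impression takes time proportional to the number of nonzeros in its gradient times the rank of the target.
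- **Theoretical Analysis:** We prove dimension-free multiplicative guarantees on the expected variance, for unknown i.i.d. traffic and for random order (Theorem 1).
- **Lower Bounds:** We show that these guarantees are nearly optimal, even among bidders with unlimited computation (Theorem 3). The table lists the resulting optimal ratios.
- **Extensions:** We add click value to the objective, with an extra additive loss. We also transfer the guarantee to the Bayes risk of a logistic click model with a Gaussian prior, losing a factor that depends on the prior spread of the logits.

| Traffic | Optimal ratio, every $\rho>0$ | Excess over 1 as $\rho\to0$ |
|---|---|---|
| known i.i.d. | $1+\rho$ | $\rho$ |
| unknown i.i.d. | in $[1+\rho,\ 3/2+\rho]$ | between $\frac14-o(1)$ and $1+o(1)$ times $\rho\ln\frac1\rho$ |
| random order | $1+\Theta(\rho\ln(2+\frac1\rho))$ | $\Theta(\rho\ln\frac1\rho)$ |

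## 2 Preliminaries

### 2.1 Bidding for Information

**System Model.** The click model has prior precision $A\succ0$, which may be a ridge term or the information in past data. An impression with logit $f$ and predicted click rate $\hat\sigma$ has Fisher information $\phi\phi^\top$, where $\phi=\sqrt{\hat\sigma(1-\hat\sigma)}\,\nabla f$. This is the outer product of loss gradients used by Liu et al., averaged over the model's label distribution, so it is known at bid time. A nonzero matrix $J\succeq0$ of rank $r$ describes the target audience. The I-optimal variance of a set $S$ of impressions is
$$\operatorname{tr}\Big[J\Big(A+\sum_{t\in S}\phi_t\phi_t^\top\Big)^{-1}\Big].$$

We use a slightly more general form. There is a known unit vector $k$. Each impression carries a matrix $X$, and we write $M=XX^\top$. Define
$$G(M)=k^\top(I+M)^{-1}k,\qquad G(S)=G\Big(\sum_{t\in S}M_t\Big).$$
To recover I-optimality up to a constant factor, write $A^{-1/2}JA^{-1/2}/\operatorname{tr}(JA^{-1})=KK^\top$, and take $k=\operatorname{vec}K$ and $X=I_r\otimes A^{-1/2}\phi$.

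The **leverage** of an impression is the operator norm $\|M\|$, which here equals $\phi^\top A^{-1}\phi$. We assume that all leverages are at most a known $\rho>0$. It is small when one click carries little information compared with what the model already knows.

There are $T$ rounds and a budget $B\le T$. In round $t$ the bidder sees an impression $(X_t,W_t)$, and either abstains or bids $b\in[0,1]$. A competing price is then drawn afresh with distribution function $W_t$. The bid wins if it is at least that price, and then pays $b$. As in Liu et al., the win curve $W_t$ is observed. A *posted price* is a curve that jumps from 0 to 1. Remark 1 covers second-price auctions.

In the *i.i.d. model*, impressions are drawn independently from one distribution. In the *random-order model*, an adversary fixes a list of $T$ impressions, which arrive in uniformly random order.

**Problem Formulation.** The bidder minimizes $\mathbb E\,G(S)$, where $S$ is the set it wins, and must spend at most $B$ on every run. A *clairvoyant* bidder has the same constraint but sees all impressions in advance. Let $\mathrm{CLV}$ be the infimum of its expected variance. With posted prices, this is the expected variance of the best affordable subset in hindsight.

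Our upper bounds use a stronger benchmark. A *plan* assigns to each impression a random bid or abstention, with win probability $q$ and expected payment $c$.

- In the i.i.d. model, it is feasible if $T\,\mathbb Ec\le B$, and its matrix is $\bar M=T\,\mathbb E[qM]$.
- In random order, it is feasible if $\sum_ic_i\le B$, and its matrix is $\bar M=\sum_iq_iM_i$.

Let $\mathrm{OPT}$ be the infimum of $G(\bar M)$ over feasible plans. For any clairvoyant bidder, the law of its bid given the impression, at a uniformly random round, is a feasible plan with $\bar M=\mathbb E\sum_{t\in S}M_t$. Since $G$ is convex, $\mathrm{OPT}\le\mathrm{CLV}$.

### 2.2 The Dilemma of Marginal Bidding

Call a bidder *myopic* if it chooses a shadow price $\lambda_t$ from the past and compares each impression's exact marginal variance reduction with $\lambda_t$ times its posted price. It buys when the reduction is larger and declines when it is smaller. This is the rule of Liu et al. with exact gains and arbitrary pacing.

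**Proposition 1 (Myopic Bidding Has a Constant Loss).** *For every $T$ divisible by 15, there is an i.i.d. posted-price instance with two parameters, $B=T/3$ and $\rho=6/T$, on which every myopic bidder has $\mathbb E\,G(S)\ge(1+1/900)\,\mathrm{OPT}$.*

Appendix A.6 has the proof. The constant is not optimized; what matters is that it does not vanish with $\rho$. Early in the campaign, a myopic bidder combines all of the prior with a small part of the data, so it misjudges which directions will be uncertain at the end.

### 2.3 Optimal Experimental Design

We use two classical facts. The first goes back to Elfving (1952). For $a>0$, weights $w_i>0$ and any vectors $u_i$,
$$k^\top\Big(aI+\sum_iw_iM_i\Big)^{-1}k\ \le\ \frac1a\Big\|k-\sum_iX_iu_i\Big\|^2+\sum_i\frac{\|u_i\|^2}{w_i}.\tag{1}$$
The right side is the Bayes risk of the linear estimator with coefficients $u_i$. To check (1), put $y=(aI+\sum_i w_iM_i)^{-1}k$ and apply Cauchy–Schwarz to
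$$\langle k,y\rangle=\Big\langle k-\sum_i X_iu_i,\,y\Big\rangle+\sum_i\langle u_i,X_i^\top y\rangle.$$
Equality holds for $u_i=w_iX_i^\top y$.

The second fact also follows from Cauchy–Schwarz. For $N\succ0$ and any $y$,
$$\langle k,y\rangle^2\le(y^\top Ny)(k^\top N^{-1}k),\qquad\text{and}\qquad\frac1{G(M)}=\min_{\langle k,y\rangle=1}y^\top(I+M)y.\tag{2}$$

## 3 Methods

### 3.1 Certified Uncertainty

The bidder represents a linear estimator by $Z=\sum_sX_su_s$ and $U=\sum_s\|u_s\|^2$, where the sums run over the impressions won. It fixes a schedule $0<a_0<\dots<a_T=1$, and in round $t$ it acts as if the prior precision were $a_tI$. Its *certificate* is
$$g=\|k-Z\|^2/a_t+U.$$
By (1), $g$ is an upper bound on the current variance.

Three operations lower $g$: raising $a_t$, rescaling all coefficients by the best common factor, and adding a coefficient for a new impression. An impression is valued at the decrease that the third operation guarantees. Releasing the prior gradually keeps it in proportion to the data collected so far.

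### 3.2 Two-Stage Bidding

Set
$$\ell=\ln\frac{2(1+\rho T)}{a_0},\qquad\eta=\sqrt{\ell/B},\qquad\beta=(1-3\eta)\frac BT.$$
We assume $B\ge36\ell$, so that $\eta\le1/6$.

**Algorithm 1: Annealed-Prior Bidding.** Start with $Z=0$, $U=0$, $z=1$. In round $t$:

1. *Anneal and rescale.* Let $\chi=\langle k,Z\rangle/(\|Z\|^2+a_tU)$, with $\chi=1$ if $U=0$. Replace $(Z,U)$ by $(\chi Z,\chi^2U)$. Put
$$y_t=(k-Z)/a_t,\qquad\hat g_t=a_t\|y_t\|^2+U.$$
2. *Pace.* Replace $z$ by $(1-\eta\beta)z$. Put $\lambda_t=\eta\,\hat g_t\,z/(1+z)$.
3. *Bid.* Put $\alpha_t=a_t/(a_t+\|M_t\|)$ and $\Delta_t=\alpha_t\|X_t^\top y_t\|^2$. Bid a maximizer of $W_t(b)(\Delta_t-\lambda_tb)$ over $0\le b\le\min\{1,\Delta_t/\lambda_t\}$.
4. *Update.* On a win with payment $p_t$, let $u=\alpha_tX_t^\top y_t$. Replace $(Z,U,z)$ by $(Z+X_tu,\ U+\|u\|^2,\ (1+\eta p_t)z)$.

Step 3 keeps the bid-shading rule used by Liu et al. What changes is the value $\Delta_t$ and the shadow price $\lambda_t$.

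**Remark 1 (Second price).** In a second-price auction, bid $\min\{1,\Delta_t/\lambda_t\}$. The outcome is the same as if the competing price had been posted. Our guarantees therefore hold with no information about prices, against a benchmark that knows them all.

**Remark 2 (Running time).** Let $A=\gamma I$ and let $K$ be given. Store $Z$ as a scalar times an array, and keep $\langle k,Z\rangle$ and $\|Z\|^2$ up to date. Steps 1 and 2 then take constant time. Computing $\Delta_t$ and performing step 4 take $O(r\cdot\mathrm{nnz}(\phi_t))$ operations.

## 4 Theoretical Analysis

We state the competitive ratio, then budget feasibility, the lower bounds, and two extensions. The proofs are deferred to Appendix A.

### 4.1 Competitive Ratio

The random-order guarantee depends only on an average leverage. For a plan, let $y^*=(I+\bar M)^{-1}k$ and $e_i=q_i\,y^{*\top}M_iy^*$. Then $G(\bar M)=\|y^*\|^2+\sum_ie_i$. The plan's *mean leverage* is
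$$\bar\rho=\frac{\sum_i\|M_i\|\,e_i}{G(\bar M)}\le\rho.$$

**Theorem 1 (Dimension-Free Competitive Ratio).** *Let $B\ge36\ell$. Algorithm 1 satisfies the following for every feasible plan.*

*(a) Unknown i.i.d. traffic. Define the schedule by $a_t+\rho\ln a_t=t/T$, and let $\Gamma_{\rm iid}(\rho)=1-a_0$. Then*
$$\frac{G(\bar M)}{\mathbb E\,G(S)}\ \ge\ \Gamma_{\rm iid}(\rho)-7\eta.$$
*Moreover, $1/\Gamma_{\rm iid}(\rho)\le\rho+3/2$ for all $\rho$, and $1/\Gamma_{\rm iid}(\rho)=1+(1+o(1))\rho\ln(1/\rho)$ as $\rho\to0$.*

*(b) Random order. Use the schedule $a_t=(t+1)/(T+1)$. Then*
$$\frac{G(\bar M)}{\mathbb E\,G(S)}\ \ge\ \Gamma_{\rm ro}(\bar\rho)-11\eta,\qquad\Gamma_{\rm ro}(x)=\int_0^1\frac{d\tau}{1+x/\tau+x/(1-\tau)}.$$
*Moreover, $1/\Gamma_{\rm ro}(x)=1+O(x\ln(2+1/x))$.*

The theorem bounds the expectation of the variance that remains. It stays meaningful when the optimum removes almost all of the initial uncertainty. On the instances of Proposition 1, its ratio tends to 1.

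### 4.2 Budget Feasibility

**Theorem 2 (Hard Budget).** *For any schedule with $B\ge36\ell$, Algorithm 1 spends at most $B$ on every sequence of prices and of impressions with leverage at most $\rho$.*

No stopping rule is needed. The bidder can run ahead of its pace only by shrinking its certificate, and the certificate cannot fall below the true variance.

### 4.3 Lower Bounds

Fix $\rho$ and a traffic model. Its *optimal ratio* is the infimum of all $C$ for which online bidders can guarantee $\mathbb E\,G(S)\le(C+o(1))\,\mathrm{CLV}$ as $B/\ln T\to\infty$, uniformly over instances of any dimension with leverage at most $\rho$. Write $C_{\rm known}$, $C_{\rm iid}$ and $C_{\rm ro}$ for known i.i.d., unknown i.i.d. and random-order traffic.

**Theorem 3 (Optimal Ratios).**

*(a) $C_{\rm known}(\rho)=1+\rho$.*

*(b) $1+\rho\le C_{\rm iid}(\rho)\le3/2+\rho$. As $\rho\to0$,*
$$\Big(\frac14-o(1)\Big)\rho\ln\frac1\rho\ \le\ C_{\rm iid}(\rho)-1\ \le\ (1+o(1))\,\rho\ln\frac1\rho.$$

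*(c) $C_{\rm ro}(\rho)=1+\Theta(\rho\ln(2+1/\rho))$, with absolute constants.*

*The lower bounds hold with posted prices, rank-one impressions and a rank-one target.*

The two losses have different causes. The factor $1+\rho$ arises because a clairvoyant can buy complementary pairs that an online bidder almost never completes. The logarithm is the cost of learning the traffic: after a fraction $\tau$ of the campaign, the bidder still loses at a rate of order $\rho/\tau$.

### 4.4 Clicks and the Retrained Model

Liu et al. combine information with immediate value. Give each impression an observed click value $v\ge0$, and suppose $k^\top Mk+v\le\nu$ for a known $\nu>0$. With exact variance reduction in place of coverage, their objective is, up to scaling,
$$F(S)=1-G(S)+\sum_{t\in S}v_t.$$

**Corollary 1 (Composite Objective).** *In either arrival model, assume the hypothesis of Theorem 1 for leverage $2\rho$. Let $\Gamma$ be its lower bound with $\rho$ and $\bar\rho$ replaced by $2\rho$. There is a budget-feasible online bidder with*
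$$\mathbb E\,F(S)\ge\Gamma F^*-(1-\Gamma)\nu/\rho,$$
*where $F^*$ is the expected objective of any clairvoyant bidder.*

Fisher variance is itself a proxy for the error of the retrained model. Consider a logistic model with parameter $\theta\sim N(0,I)$, independent of impressions and prices. An impression has an offset $o$ and features $\xi$ with $\|\xi\|\le\sigma$. Given $\theta$, clicks are independent with logits $o+\xi^\top\theta$. The *risk* of a bidder is
$$\mathbb E\big\|K^\top(\theta-\mathbb E[\theta\mid\text{its observations}])\big\|^2.$$
Let $\psi(x)=e^x/(1+e^x)^2$, and run Algorithm 1 with $\phi=\sqrt{\psi(o)}\,\xi$.

**Corollary 2 (Bayes Risk).** *Let $\Gamma>0$ be the lower bound in Theorem 1, with $\bar\rho$ replaced by $\rho$. The risk of Algorithm 1 is at most $e^{\sigma^2}/\Gamma$ times that of any clairvoyant bidder whose bids ignore clicks. It is at most $e^{\sigma^2/2+\sigma\sqrt{2\ln T}}/\Gamma$ times that of any clairvoyant bidder that reacts to clicks.*

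## 5 Related Work

### 5.1 Offline Experimental Design

Rounding a convex relaxation gives near-optimal designs once the budget is large compared with the dimension or the effective dimension (Allen-Zhu et al., 2021; Dereziński et al., 2020).

Mussmann (2026) identified the maximum initial leverage $\rho$ as the parameter that governs offline greedy selection. By studying the reciprocal variance, he proved the ratio $1/(1-e^{-1/(1+\rho)})\le\rho+1.582$ for every cardinality budget. We also track a reciprocal. Our limiting i.i.d. ratio needs a large budget, but it is attained online and is smaller for every $\rho$. It tends to 1 as $\rho\to0$, where his bound tends to $e/(e-1)$.

### 5.2 Online Selection and Auto-Bidding

Pronzato and Wang (2021) thin an i.i.d. stream by thresholding the derivative of a design criterion, and prove almost sure convergence in fixed dimension. Agrawal and Devanur (2015) handle general concave objectives, with additive regret that depends on a Lipschitz constant and the dimension. We follow them in comparing with the part of the optimum that has not yet arrived. Eghbali et al. (2018) allow adversarial order for trace functions, with guarantees that depend on the range of value per unit cost.

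For coverage functions in random order, Abdi et al. (2026) show that $1-1/e$ is the best possible fraction of the optimum as the budget grows. The variance has no such barrier at small leverage, although it is not submodular.

### 5.3 Sources of the Techniques

Pacing with dual prices is standard (Devanur et al., 2011; Balseiro and Gur, 2019). Rescaling before each greedy step comes from relaxed greedy approximation (Jones, 1992). Dual ascent with a growing regularizer underlies logarithmic-regret online learning (Kakade and Shalev-Shwartz, 2008), and a time-varying objective appears in distorted greedy (Harshaw et al., 2019).

The upper bound in Theorem 3(a) is ordinary independent rounding. Its lower bound uses rarely completed groups, like the coverage instances of Abdi et al. Logarithmic losses are known for multisecretary problems (Bray, 2019), and deriving them from the van Trees inequality follows Keskin and Zeevi (2014).

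## 6 Conclusion

With stochastic traffic and a large budget, a bidder can optimize the I-optimal variance directly. Its worst-case loss is determined by the leverage of a single impression, whatever the size of the model. The coefficient of $\rho\ln(1/\rho)$ for unknown i.i.d. traffic remains open between $1/4$ and $1$. Our guarantees do not cover adversarial arrival order or first-price auctions with unknown win curves, and we report no experiments.

## Appendix A: Deferred Proofs

We use three standard inequalities.

- **Bernstein.** A sum of independent $[0,1]$ variables with mean at most $\mu$ exceeds $\mu+\sqrt{2\mu L}+L$ with probability at most $e^{-L}$. The same holds for sampling without replacement, by Hoeffding (1963, Theorem 4).
- **Van Trees** (Gill and Levit, 1995). Take a smooth model and a smooth prior density that vanishes at the boundary. Let $I_0$ be the Fisher information of the prior, and $I_1$ the prior mean of the Fisher information of the data. Then the mean squared error matrix of every estimator is $\succeq(I_0+I_1)^{-1}$.
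- **Brascamp–Lieb** (1976). A density proportional to $e^{-V}$, with $\nabla^2V\succ0$, has covariance $\preceq\mathbb E[(\nabla^2V)^{-1}]$.

### A.1 One Round of Algorithm 1

Let $g_t$ and $z_t$ be the values at the end of round $t$, so $g_0=1/a_0$ and $z_0=1$. Let $\delta_t=a_t-a_{t-1}$. Let $\mathbf 1_t$ indicate a win, and set $p_t=0$ on a loss. Define the potential
$$\Phi_t=g_t(1+z_t).$$
By (1),
$$\Phi_T\ge g_T\ge G(S)\ge\frac1{1+\rho T}=e^{-\ell}\Phi_0.\tag{3}$$

**Lemma 1.** *In every round, $\langle k,y_t\rangle=\hat g_t$, and*
$$\Phi_{t-1}-\Phi_t\ \ge\ \delta_t\|y_t\|^2+\lambda_t\beta+(\mathbf 1_t\Delta_t-\lambda_tp_t)\ \ge\ 0,\tag{4}$$
$$\Phi_{t-1}-\Phi_t\ \ge\ \eta\beta\,(\Phi_{t-1}-\hat g_t).\tag{5}$$

*Proof.* Let $Z,U$ be the values before rescaling. The choice of $\chi$ gives $\langle Z,y_t\rangle=\chi U$. Since $k=a_ty_t+\chi Z$,
$$\langle k,y_t\rangle=a_t\|y_t\|^2+\chi^2U=\hat g_t.$$
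Using $\|x\|^2/a\ge2\langle x,y\rangle-a\|y\|^2$,
$$g_{t-1}\ge2\langle k-Z,y_t\rangle-a_{t-1}\|y_t\|^2+U=\hat g_t+\delta_t\|y_t\|^2+(1-\chi)^2U.\tag{6}$$
On a win,
$$g_t=\hat g_t-2\langle X_t^\top y_t,u\rangle+\frac{\|X_tu\|^2}{a_t}+\|u\|^2\le\hat g_t-2\Delta_t+\frac{\|u\|^2}{\alpha_t}=\hat g_t-\Delta_t.$$
On a loss, $g_t=\hat g_t$.

Put $\hat z=(1-\eta\beta)z_{t-1}$ and $\hat\Phi=\hat g_t(1+\hat z)$. Then
$$\Phi_{t-1}-\hat\Phi=(g_{t-1}-\hat g_t)(1+\hat z)+\eta\beta g_{t-1}z_{t-1},\tag{7}$$
$$\hat\Phi-\Phi_t=(\hat g_t-g_t)(1+\hat z)-\eta p_tg_t\hat z\ \ge\ (1+\hat z)(\mathbf 1_t\Delta_t-\lambda_tp_t).\tag{8}$$
The last expression is nonnegative, because the bid is at most $\Delta_t/\lambda_t$. By (6), the right side of (7) is at least $\delta_t\|y_t\|^2+\lambda_t\beta$. Adding (8) proves (4).

Since $\eta\beta\le1$, the right side of (7) is also at least
$$\eta\beta(g_{t-1}-\hat g_t+g_{t-1}z_{t-1})=\eta\beta(\Phi_{t-1}-\hat g_t).$$
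This proves (5). ∎

### A.2 Proof of Theorem 1

Write $G^*=G(\bar M)$. The following lemma turns progress in each round into a bound on the expected variance.

**Lemma 2.** *Suppose there are random matrices $N_t\succ0$ and numbers $0\le h_t\le1/T$ with*
$$\mathbb E[\Phi_{t-1}-\Phi_t]\ge\mathbb E[y_t^\top N_ty_t],\qquad h_t\,\mathbb E[k^\top N_t^{-1}k]\le G^*.$$
*Then $G^*/\mathbb E\,G(S)\ge\sum_th_t-4\eta$.*

*Proof.* Let $m_t=\mathbb E\Phi_t$ and $D_t=m_{t-1}-m_t\ge0$. Lemma 1, (2) and Cauchy–Schwarz for expectations give
$$(\mathbb E\hat g_t)^2\le\mathbb E[y_t^\top N_ty_t]\;\mathbb E[k^\top N_t^{-1}k].$$
Hence $G^*D_t\ge h_t(\mathbb E\hat g_t)^2$. No independence between $y_t$ and $N_t$ is needed here.

By (5), $\mathbb E\hat g_t/m_{t-1}\ge1-D_t/(\eta\beta m_{t-1})$. Using $x^2\ge2x-1$,
$$\frac{G^*}{m_t}-\frac{G^*}{m_{t-1}}\ \ge\ \frac{G^*D_t}{m_{t-1}^2}\ \ge\ h_t-\frac2{\eta\beta T}\cdot\frac{D_t}{m_{t-1}}.$$
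By (3), $\sum_tD_t/m_{t-1}\le\ln(m_0/m_T)\le\ell$ and $\mathbb E\,G(S)\le m_T$. Summing over $t$ finishes the proof, since $2\ell/(\eta\beta T)=2\eta/(1-3\eta)\le4\eta$. ∎

In both parts we use the following consequence of step 3. Given the past and the current impression, the expectation of $\mathbf 1_t\Delta_t-\lambda_tp_t$ is at least what any other random bid or abstention would earn.

**Part (a).** The schedule satisfies
$$1/T=\delta_t+\rho\ln(a_t/a_{t-1})\ge\delta_t(1+\rho/a_t).$$
So $\alpha_t\ge T\delta_t$ for every impression.

Compare with following the plan with probability $\kappa=1-3\eta$ and abstaining otherwise. Given the past, this has expected payment at most $\beta$. Its expected gain is at least $\kappa\delta_t\,y_t^\top\bar My_t$. By (4), Lemma 2 applies with
$$N_t=\kappa\delta_t(I+\bar M),\qquad h_t=\kappa\delta_t.$$
It gives the bound $\kappa(1-a_0)-4\eta\ge1-a_0-7\eta$.

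For the estimates, write $a_0=e^{-w}$, so that $\rho=e^{-w}/w$. Since $e^w-1\ge we^{w/2}$,
$$\frac1{\Gamma_{\rm iid}}-1-\rho=\frac1{e^w-1}-\frac{e^{-w}}w\le\frac{e^{-w/2}-e^{-w}}w\le\frac12.$$
As $\rho\to0$, we have $w\sim\ln(1/\rho)$ and $a_0=\rho w$, which gives the expansion. Also $\rho w=e^{-w}>1-w$, so $w>1/(1+\rho)$. This justifies the comparison in Section 5.1.

**Part (b).** Fix $t$. Let $R$ be the set of the $n=T-t+1$ impressions not seen before round $t$, and let $s=n/T$. The set $R$ is a uniformly random $n$-subset. Given the past, the current impression is uniform in $R$. Put
$$x=\frac\ell{sB},\qquad\kappa_t=\frac{1-3\eta}{1+\sqrt{2x}+x}.$$
Let $\mathcal E$ be the event $\sum_{i\in R}c_i\le sB(1+\sqrt{2x}+x)$. By Bernstein's inequality, $\Pr(\mathcal E^c)\le e^{-\ell}$.

On $\mathcal E$, compare with following the plan with probability $\kappa_t$. Off $\mathcal E$, compare with abstaining. In both cases the conditional expected payment is at most $\beta$. By (4), the first hypothesis of Lemma 2 holds with
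$$N_t=\frac I{T+1}+\mathbf 1_{\mathcal E}\,\frac{\kappa_t}n\sum_{i\in R}\frac{q_iM_i}{1+\|M_i\|/a_t}.$$

We now bound $\mathbb E[k^\top N_t^{-1}k]$. The event $\mathcal E^c$ contributes at most
$$(T+1)e^{-\ell}=\frac1{2(1+\rho T)}\le\frac{G^*}2.$$
On $\mathcal E$, apply (1) with $u_i=q_iX_i^\top y^*/s$ for $i\in R$, omitting indices with $q_i=0$. The resulting bound is nonnegative, so we may average it over all $R$. It has two terms.

*Bias.* The vector $k-\sum_{i\in R}X_iu_i$ has mean $k-\bar My^*=y^*$. Its total variance is at most that under sampling with replacement, hence at most
$$\frac1s\sum_i\|q_iM_iy^*\|^2\le\frac1s\sum_i\|M_i\|e_i=\frac{\bar\rho G^*}s.$$
So the first term of (1) has mean at most $(T+1)(\|y^*\|^2+\bar\rho G^*/s)$.

*Noise.* Index $i$ contributes $Te_i(1+\|M_i\|/a_t)/(s\kappa_t)$ when $i\in R$, which has probability $s$. So the second term of (1) has mean $(T/\kappa_t)(\sum_ie_i+\bar\rho G^*/a_t)$.

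Adding the three contributions,
$$\mathbb E[k^\top N_t^{-1}k]\le\frac{(T+2)G^*}{\kappa_tf_t},\qquad f_t=\frac1{1+\bar\rho/a_t+\bar\rho/s}\le1.$$
Thus Lemma 2 applies with $h_t=\kappa_tf_t/(T+2)$.

For $\tau\in((t-1)/T,\,t/T)$ we have $a_t\ge\tau$ and $s\ge1-\tau$. Hence $\sum_tf_t\ge T\,\Gamma_{\rm ro}(\bar\rho)$.

Next, $1/(1+\sqrt{2x}+x)\ge1-\sqrt{2x}$ gives $1-\kappa_t\le3\eta+\eta\sqrt{2T/n}$. Since $\sum_{n\le T}n^{-1/2}\le2\sqrt T$, we get $\sum_t(1-\kappa_t)\le6\eta T$. Therefore
$$\sum_th_t\ge\Gamma_{\rm ro}(\bar\rho)-6\eta-2/T.$$
Finally $2/T\le2/B=2\eta^2/\ell\le\eta$, and Lemma 2 gives the stated bound.

For the estimate, use symmetry and $\tau(1-\tau)\ge\tau/2$ on $[0,1/2]$:
$$\Gamma_{\rm ro}(x)\ge\int_0^1\frac{v\,dv}{v+4x}=1-4x\ln\Big(1+\frac1{4x}\Big).$$
This handles small $x$. The same integral is at least $1/(2+8x)$, which handles the rest. ∎

### A.3 Proof of Theorem 2

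By (3) and (4), $z_T\le\Phi_0/g_T\le e^\ell$. Let $P$ be the total payment. Since $p_t\le1$ and $\beta\le1$,
$$\ell\ge\ln z_T=\sum_t\ln(1+\eta p_t)+T\ln(1-\eta\beta)\ge\frac{\eta P}{1+\eta}-\frac{\eta\beta T}{1-\eta}.$$
Using $\ell=\eta^2B$ and $(1-3\eta)/(1-\eta)\le1-2\eta$, we obtain
$$P\le(1+\eta)(\eta+1-2\eta)B\le B.\qquad∎$$

### A.4 Proof of Theorem 3

The upper bounds in (b) and (c) follow from Theorems 1 and 2, since $\mathrm{OPT}\le\mathrm{CLV}$. Four steps remain.

**Step 1: Known traffic.** Fix a feasible plan and let $y^*=(I+\bar M)^{-1}k$. Put $L=\ln(T(1+\rho T))$ and $\kappa=1/(1+\sqrt{2L/B}+L/B)$. In each round, follow the plan independently with probability $\kappa$.

First ignore the budget, and apply (1) with $u_t=X_t^\top y^*/\kappa$ on each win. The vector $k-\sum_t X_tu_t$ has mean $y^*$ and total variance at most $\rho\,y^{*\top}\bar My^*/\kappa$. Also $\mathbb E\sum_t\|u_t\|^2=y^{*\top}\bar My^*/\kappa$. So the expected variance is at most $(1+\rho)G(\bar M)/\kappa$.

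Now abstain whenever the bid exceeds the remaining budget. This changes the set won only if the unconstrained run spends more than $B$. By Bernstein's inequality, that has probability at most $e^{-L}\le G(\bar M)/T$. Since $G\le1$, a bidder who knows the distribution achieves $(1+\rho+o(1))\,\mathrm{OPT}$. Hence $C_{\rm known}\le1+\rho$, and for every i.i.d. instance
$$\mathrm{CLV}\le(1+\rho+o(1))\,\mathrm{OPT}.\tag{9}$$

**Step 2: Complementary pairs.** Fix an integer $L\ge1$ and $0<\varepsilon<\sqrt\rho$, and put $\rho'=\rho-\varepsilon^2$. Let $B$ be large and even, $T=9LB$ and $N=LT$. Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis, and $k=\mathbf e_0$. Each impression has posted price 1 and
$$X=\varepsilon\mathbf e_0\pm\sqrt{\rho'}\,\mathbf e_j,$$
with a uniform sign and a uniform index $j\in\{1,\dots,N\}$.

Suppose $S$ contains $n_j$ impressions of index $j$, whose signs sum to $s_j$. Taking a Schur complement,
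$$\frac1{G(S)}=1+\varepsilon^2\sum_j\Big(n_j-\frac{\rho's_j^2}{1+\rho'n_j}\Big).$$
A summand equals $1/(1+\rho')$ if $n_j=1$, and is at most $2(n_j-1)$ if $n_j\ge2$.

An online bidder holds at most $B$ indices, so each new impression repeats one of them with probability at most $B/N$. Thus $\mathbb E\sum_j(n_j-1)_+\le B/L$. By Jensen's inequality,
$$\mathbb E\,G(S)\ge\Big[1+\varepsilon^2B\Big(\frac1{1+\rho'}+\frac2L\Big)\Big]^{-1}.$$

As $B\to\infty$, the probability that a given index appears with both signs tends to $(1-e^{-1/(2L)})^2\ge1/(9L^2)$. So the number of such indices has mean at least $(1-o(1))B$. Changing one impression changes this number by at most one. By the bounded-differences inequality, it is at least $B/2$ except with probability $e^{-\Omega(B/L)}$. The clairvoyant then buys $B/2$ opposite pairs, so
$$\mathrm{CLV}\le\frac1{1+\varepsilon^2B}+o(1/B).$$
Let $B\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. This gives $C_{\rm iid}\ge C_{\rm known}\ge1+\rho$.

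**Step 3: The cost of learning the traffic.** Let $\rho$ be small, and put
$$\varepsilon=\frac1{\ln(1/\rho)},\qquad N=\lceil\varepsilon^{-4}\rceil,\qquad\rho'=\frac\rho{1+\varepsilon^2}.$$
Let $T$ be sufficiently large in terms of $\rho$, and put $B=T/3$ and $\omega=3N\varepsilon^2/T$. For $u\in[0,\varepsilon^2]$ define
$$P(u)=(1+\varepsilon+u)^2,\qquad\mu(u)=\frac{\varepsilon+2u+\varepsilon u+u^2}{1-\varepsilon-u}.$$
On this interval, $P\le2$, $P'\ge2$, $\mu=\varepsilon(1+O(\varepsilon))$ and $\mu'=2+O(\varepsilon)$.

The target is $k=\mathbf e_0$. The traffic has an unknown parameter $\tau\in[0,\varepsilon^2]^N$ and the following types.

| Type | Probability | $X$ | Posted price |
|---|---|---|---|
| paid | $1/3$, with $j$ and $u\in[0,\varepsilon^2]$ uniform | $\sqrt\omega\,(\varepsilon\mathbf e_0+\mathbf e_j)$ | $P(u)/2$ |
| direct | $1/3$ | $\sqrt{2\omega}\,\varepsilon\mathbf e_0$ | $1$ |
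| free | $\mu(\tau_j)/(\rho'T)$ for each $j$ | $\sqrt{\rho'}\,(\varepsilon\mathbf e_0-\mathbf e_j)$ | $0$ |
| empty | the remainder | $0$ | $0$ |

All leverages are at most $\rho$. For a set of purchases, let $p_j$ be $\omega$ times the number of paid impressions of index $j$. Let $f_j$ be $\rho'$ times the number of free ones of index $j$, and let $d$ be $2\omega$ times the number of direct ones. Applying (2) to the vector $(1,\varepsilon y_1,\dots,\varepsilon y_N)$ gives
$$\Psi:=\frac1{\varepsilon^2G}=\varepsilon^{-2}+d+\sum_j\min_{y_j}\big[y_j^2+f_j(1-y_j)^2+p_j(1+y_j)^2\big].\tag{10}$$

*The plan.* It takes all free impressions and all paid ones with $u\le\tau_j$. It spends the rest of its budget on direct ones. So
$$f_j=\mu(\tau_j),\qquad p_j=\tau_j,\qquad d=2N\varepsilon^2-\sum_j\int_0^{\tau_j}P.$$
By the definition of $\mu$, the minimizer in (10) is $y_j^*=\varepsilon+\tau_j$. Note that $(1+y_j^*)^2=P(\tau_j)$. Let $\Psi^*$ be the plan's value. Evaluating (10) at $y=0$ gives $\Psi^*\le N\varepsilon(1+O(\varepsilon))$.

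*An online bidder.* Given the past, let $\varphi_{tj}(u)$ be the probability that it would buy the paid impression $(j,u)$ in round $t$. Put $\hat\tau_{tj}=\int_0^{\varepsilon^2}\varphi_{tj}$. Since $P$ is increasing, $\int\varphi_{tj}P\ge\int_0^{\hat\tau_{tj}}P$. Together with the budget constraint, this gives
$$\mathbb Ef_j\le\mu(\tau_j),\qquad\mathbb Ep_j=\frac1T\sum_t\mathbb E\hat\tau_{tj},\qquad\mathbb Ed\le2N\varepsilon^2-\frac1T\sum_{t,j}\mathbb E\int_0^{\hat\tau_{tj}}P.$$
Evaluating (10) at $y^*$ and using $P'\ge2$,
$$\Psi^*-\mathbb E\Psi\ \ge\ \frac1T\sum_{t,j}\mathbb E\int_{\tau_j}^{\hat\tau_{tj}}\big(P(u)-P(\tau_j)\big)\,du\ \ge\ \frac1T\sum_{t,j}\mathbb E(\hat\tau_{tj}-\tau_j)^2.\tag{11}$$

*Estimation error.* Draw the $\tau_j$ independently with density $2\varepsilon^{-2}\sin^2(\pi u/\varepsilon^2)$. This prior has Fisher information $I_0=4\pi^2\varepsilon^{-4}$.

Only the probabilities of the free and empty types depend on $\tau_j$. So one impression has Fisher information
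$$\frac{\mu'(\tau_j)^2}{\mu(\tau_j)\rho'T}+O_\rho(T^{-2})\le\frac{I_*}T,\qquad I_*=\frac{4+O(\varepsilon)}{\varepsilon\rho},$$
about $\tau_j$. Now $\hat\tau_{tj}$ is a randomized estimator based on $t-1$ impressions. The van Trees inequality, conditional on the other coordinates, bounds its mean squared error below by $1/(I_0+(t-1)I_*/T)$. Hence the prior mean of the right side of (11) is at least
$$N\int_0^1\frac{ds}{I_0+sI_*}=\frac N{I_*}\ln\Big(1+\frac{I_*}{I_0}\Big)=N\varepsilon\Big(\frac14-o(1)\Big)\rho\ln\frac1\rho.$$

So for some $\tau$, we have $\mathbb E\Psi\le(1-\zeta)\Psi^*$ with $\zeta=(1/4-o(1))\rho\ln(1/\rho)$. By Jensen's inequality, $\mathbb E\,G(S)\ge(1+\zeta)\,\mathrm{OPT}$. Letting $T\to\infty$ and using (9) gives $C_{\rm iid}\ge(1+\zeta)/(1+\rho)$. Since $\rho=o(\zeta)$, this proves (b).

**Step 4: Random order.** Conditional on its multiset, an i.i.d. sequence is in random order. With posted prices, the best affordable subset does not depend on the order. So any random-order guarantee also holds on the instances of Steps 2 and 3, and both lower bounds apply to $C_{\rm ro}$. Step 3 gives (c) for $\rho$ below an absolute constant, and Step 2 gives it for all larger $\rho$. ∎

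### A.5 Proofs of the Corollaries

**Corollary 1.** We may assume $\Gamma>0$, since $F\ge0$. Let $F_0=\nu/\rho$. Add a coordinate $y_0$ and use the target $\tilde k=(1,0)$. Give each impression the positive semidefinite matrix $\tilde M$ with quadratic form
$$(y_0,y)\mapsto\big\|X^\top(y_0k/\sqrt{F_0}-y)\big\|^2+vy_0^2/F_0.$$
By Cauchy–Schwarz, $\|\tilde M\|\le\rho+\nu/F_0=2\rho$. Let $\tilde G$ be the new variance. The identity
$$\min_y\big[\|y\|^2+(k-y)^\top M(k-y)\big]=1-G(M)$$
and (2) give $1/\tilde G(S)=1+F(S)/F_0$.

By (2), $1/\tilde G$ is concave in the matrix. So the plan induced by a clairvoyant bidder has $1/\tilde G\ge1+F^*/F_0$. Run Algorithm 1 on the new instance. Theorem 1 and Jensen's inequality give
$$1+\mathbb E\,F(S)/F_0\ge\Gamma(1+F^*/F_0),$$
which rearranges to the claim. ∎

**Corollary 2.** Put $\zeta_t=o_t+\xi_t^\top\theta$.

*Upper bound.* The set $S$ chosen by Algorithm 1 is independent of $\theta$. The negative log posterior has Hessian $I+\sum_{t\in S}\psi(\zeta_t)\xi_t\xi_t^\top$, which does not involve the clicks. By Brascamp–Lieb, the risk is at most $\mathbb E\,G(\sum_{t\in S}w_tM_t)$, where $w_t=\psi(\zeta_t)/\psi(o_t)$.

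Since $1/\psi(x)=2+2\cosh x$, we have $\mathbb E_\theta[1/w_t]\le e^{\sigma^2/2}$. Apply (1) with the coefficients that are optimal for unit weights, which do not depend on $\theta$. The risk is then at most
$$e^{\sigma^2/2}\,\mathbb E\,G(S)\le e^{\sigma^2/2}\,\mathrm{OPT}/\Gamma.$$

*Lower bound.* Let a rival bidder win the set $S'$. The score of its observations is the sum over $t\in S'$ of $\xi_t$ times the centered click. This is a martingale, even if the bids react to earlier clicks. By van Trees, the rival's risk is at least
$$\operatorname{tr}\big[K^\top(I+H)^{-1}K\big],\qquad H=\mathbb E\sum_{t\in S'}\psi(\zeta_t)\xi_t\xi_t^\top.$$
Let $H_0=\mathbb E\sum_{t\in S'}\phi_t\phi_t^\top$. It comes from a feasible plan, so $\operatorname{tr}[K^\top(I+H_0)^{-1}K]\ge\mathrm{OPT}$.

The function $\ln\psi$ is concave and 1-Lipschitz. Its tangent bound gives $\mathbb E_\theta\psi(\zeta_t)\le e^{\sigma^2/2}\psi(o_t)$. So $H\preceq e^{\sigma^2/2}H_0$ if the rival's bids ignore clicks, and its risk is then at least $e^{-\sigma^2/2}\,\mathrm{OPT}$.

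For a general rival, put $\Lambda=\sigma\sqrt{2\ln T}\ge\sigma$. Then
$$\psi(\zeta_t)\le e^\Lambda\psi(o_t)+\tfrac14\mathbf 1\{|\xi_t^\top\theta|>\Lambda\},$$
and the event on the right has probability at most $2/T$. Hence
$$I+H\preceq(1+\sigma^2/2)I+e^\Lambda H_0\preceq e^\Lambda(I+H_0).$$
The rival's risk is therefore at least $e^{-\Lambda}\,\mathrm{OPT}$. ∎

### A.6 Proof of Proposition 1

Take $A=J=I_2$ and three equally likely types:

1. $\phi=\sqrt{6/T}\,\mathbf e_1$ at price 0;
2. $\phi=\sqrt{6/T}\,\mathbf e_1$ at price 1;
3. $\phi=\sqrt{3/T}\,\mathbf e_2$ at price 1.

If $m_1,m_2$ are the amounts of information bought in the two coordinates, then $2G=1/(1+m_1)+1/(1+m_2)$. The plan that buys types 1 and 3 is feasible and has $(m_1,m_2)=(2,1)$. So $2\,\mathrm{OPT}\le5/6$.

Throughout the first $T/15$ rounds, $m_1\le0.4$. In these rounds, a type 2 impression reduces $2G$ by at least $(6/T)/1.4^2>3/T$, and a type 3 impression reduces it by at most $3/T$. So whenever a myopic bidder might buy type 3 in one of these rounds, it would certainly buy type 2.

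Let $n$ be the expected number of type 2 impressions bought, and $n'$ the expected number of type 3 impressions declined. The previous paragraph gives $n+n'\ge T/45$. The budget gives $n\le n'$. Hence $n'\ge T/90$. By convexity, the tangent plane at $(2,1)$ gives
$$2\,\mathbb E\,G(S)\ \ge\ \frac56-\frac19\cdot\frac{6n}T+\frac14\cdot\frac{3n'}T\ \ge\ \frac56+\frac{n'}{12T}\ \ge\ \frac56\Big(1+\frac1{900}\Big).\qquad∎$$
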